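\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fbar}{\overline{\mathcal{F}}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\Rad}{\operatorname{Rad}}

\title{A Short Proof of a Corrected Generalization Bound for Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menden, Saleh and Iske bound the true risk in active learning by the empirical risk, an integral probability metric between the input and query distributions, a Rademacher complexity and a confidence term. Their theorem cannot be proved at full strength, because it is false as stated: it fails for linear regression on two points. We prove two corrected versions, one with the original hypothesis and one with the original conclusion. The proof takes less than a page, concentration inequality included, and uses neither the passive-learning bound nor maximal generators. Subject to a mild countability condition, it yields the original theorem for every generator for which that theorem is true. Total variation is such a case, and the Kantorovich metric in general is not.
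\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) is justified by inequalities that compare the error on a sample with the error on the population. In active learning (AL) the learner decides which inputs are labeled, so the sample and the population follow different laws. A generalization bound has to account for this mismatch as well as for the sampling error.

Wang and Ye measured the mismatch by the maximum mean discrepancy, under an assumption on the conditional expectation of the loss~\cite{WY}. Shui et al.\ used the Wasserstein distance, under a Lipschitz-type assumption on the labeling function~\cite{SZGW}. Menden, Saleh and Iske then stated a bound for an arbitrary integral probability metric (IPM), with no assumption on how labels depend on inputs~\cite[Theorem~2]{MSI}. Their argument combines the Rademacher bound of passive learning~\cite[Theorem~26.5]{SB} with a theorem of M\"uller on maximal generators~\cite[Theorem~3.4]{Mul}.

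The second ingredient does not apply when the label distribution varies with the input, and the resulting statement is false. We therefore do not prove it as printed. We give a direct proof of a corrected statement and show that the correction cannot be improved. We know of no earlier correction.

\textbf{Organization.} Section~\ref{sec:prelim} recalls the printed statement and proves the one lemma that our bound needs. Section~\ref{sec:bound} contains the bound and its proof. Section~\ref{sec:limits} gives the counterexample and determines when the printed statement holds. Section~\ref{sec:settings} treats concrete learning settings.

\section*{Notation}

Inputs and labels lie in Borel sets $\X\subseteq\mathbb{R}^n$ and $\Y\subseteq\mathbb{R}$. A Markov kernel $P_{Y|X}$ assigns to each input $x$ the law $P_{Y|x}$ of its label. The true and the query marginals are $P_X$ and $P_Q$, and
\[
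P_Z:=P_XP_{Y|X},\qquad P_{\hat Z}:=P_QP_{Y|X},\qquad \nu:=P_X-P_Q .
\]
Let $\HH$ be a hypothesis class and $\ell$ a loss. For $h\in\HH$ and $z=(x,y)$ we write $L_h(z)=\ell_h^y(x):=\ell(y,h(x))$. As in~\cite{MSI}, we assume that $0\le L_h\le k$ for some $k>0$. The risk under a law $P$ is $R_P(h):=\int L_h\,dP$. The conditional risk and the risk gap are
\[
g_h(x):=\int_\Y \ell_h^y(x)\,dP_{Y|x}(y),\qquad
\Delta(h):=R_{P_Z}(h)-R_{P_{\hat Z}}(h)=\int_\X g_h\,d\nu .
\]
The sample $Z_1,\dots,Z_m$ is i.i.d.\ with law $P_{\hat Z}$. With independent uniform signs $\sigma_i$, set
\[
\hat R(h):=\frac1m\sum_{i=1}^m L_h(Z_i),\qquad
\Rad_m:=\E_\sigma\sup_{h\in\HH}\frac1m\sum_{i=1}^m\sigma_iL_h(Z_i).
\]
Throughout, $0<\delta<1$ and all given functions are measurable. We adopt the usual convention that suprema over $\HH$ are measurable, which is automatic for countable $\HH$.

\section{Preliminaries}\label{sec:prelim}

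\begin{definition}[IPM \cite{Mul}]
A \emph{generator} is a set $\F$ of measurable functions $\X\to[-C,C]$, for some $C>0$. Its IPM is
\[
d_\F(P_X,P_Q):=\sup_{f\in\F}\Bigl|\int_\X f\,d\nu\Bigr|.
\]
The total variation generator $\F_{\mathrm{TV}}$ consists of the functions bounded by $1$. The Kantorovich generator $\F_K$ consists of the $1$-Lipschitz functions bounded by $C$.
\end{definition}

In this notation the statement under study reads as follows.

\begin{claim}[{\cite[Theorem~2]{MSI}}]
Suppose that
\begin{equation}\label{eq:H}\tag{H}
\ell_h^y\in\F\quad\text{for all } y\in\Y \text{ and } h\in\HH .
\end{equation}
Then, with probability at least $1-\delta$, every $h\in\HH$ satisfies
\begin{equation}\label{eq:printed}
R_{P_Z}(h)\le \hat R(h)+d_\F(P_X,P_Q)+2\Rad_m+c\sqrt{\frac{2\log(4/\delta)}{m}} .
\end{equation}
\end{claim}

The constant $c$ is left unspecified in~\cite{MSI}, and the theorem quoted there from~\cite{SB} gives $c=4k$. We require only that $c$ be independent of $m$. Without this requirement, $c=k\sqrt m$ would make~\eqref{eq:printed} vacuous.

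Each of our two corrections uses one further notion.

\begin{definition}[Envelope]
Let $\F$ contain a nonnegative function, and let $a$ and $b$ be the pointwise infimum and supremum of its nonnegative members. The \emph{envelope} $\Fbar$ is the set of measurable $g$ with $a\le g\le b$.
\end{definition}

\begin{definition}[Noise Model]
A \emph{noise model} consists of a probability space $(\mathbb{U},\mu)$ and a jointly measurable map $(u,x)\mapsto t_u(x)\in\Y$ such that, for each $x$, the variable $u\mapsto t_u(x)$ has law $P_{Y|x}$.
\end{definition}

Additive noise, $t_u(x)=f^*(x)+u$, is the familiar example. Every kernel $P_{Y|X}$ has a noise model with $\mu$ uniform on $[0,1]$~\cite[Lemma~3.22]{Kal}, although no proof below depends on this fact.

Our only probabilistic tool is McDiarmid's inequality~\cite{McD}. We include its standard proof, whose first step is Hoeffding's lemma~\cite{Hoe}.

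\begin{lemma}\label{lem:bd}
Let $\Psi$ be a bounded function of $m$ independent random variables that moves by at most $2k$ when one argument is changed. Then $\Psi\le\E\Psi+k\sqrt{2m\log(1/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $V$ take values in an interval of length $2k$, and set $\phi(\lambda):=\log\E e^{\lambda V}$. Then $\phi''(\lambda)$ is the variance of $V$ under the law reweighted by $e^{\lambda V}$, so $\phi''\le k^2$. Hence $\E e^{\lambda V}\le e^{\lambda\E V+\lambda^2k^2/2}$. Averaging $\Psi$ over one argument preserves the hypothesis on the others. We may therefore apply this estimate to one argument at a time, and obtain $\E e^{\lambda(\Psi-\E\Psi)}\le e^{m\lambda^2k^2/2}$. Markov's inequality with $\lambda=s/(mk^2)$ bounds the probability of $\Psi-\E\Psi>s$ by $e^{-s^2/(2mk^2)}$. Take $s=k\sqrt{2m\log(1/\delta)}$.
\end{proof}

\section{ERM with Queried Data}

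\subsection{Proving the Risk Bound}\label{sec:bound}

Part (a) below keeps the hypothesis of the Claim, and part (b) keeps its conclusion.

\begin{theorem}[Corrected ERM Principle]\label{thm:main}
Let $d$ be a number with $\Delta(h)\le d$ for all $h\in\HH$. Then, with probability at least $1-\delta$, every $h\in\HH$ satisfies
\begin{equation}\label{eq:main}
R_{P_Z}(h)\le \hat R(h)+d+2\Rad_m+k\sqrt{\frac{2\log(1/\delta)}{m}} .
\end{equation}
One may take
\begin{itemize}
\item[(a)] $d=d_{\Fbar}(P_X,P_Q)$ if \eqref{eq:H} holds;
\item[(b)] $d=d_\F(P_X,P_Q)$ if, in some noise model, $x\mapsto\ell(t_u(x),h(x))$ belongs to $\F$ for all $u$ and $h$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:bd} to $A-B$, where
\[
A:=m\sup_h\bigl(R_{P_{\hat Z}}(h)-\hat R(h)\bigr),\qquad B:=2m\Rad_m .
\]
Let $(Z_i')$ be an independent copy of the sample. We have $mR_{P_{\hat Z}}(h)=\E\sum_iL_h(Z_i')$, and exchanging any $Z_i$ with $Z_i'$ preserves the joint law. Therefore
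\[
\E A\le\E\sup_h\sum_i\bigl(L_h(Z_i')-L_h(Z_i)\bigr)
=\E\sup_h\sum_i\sigma_i\bigl(L_h(Z_i')-L_h(Z_i)\bigr)\le\E B,
\]
where the last step splits the supremum into two, each of mean $\E B/2$.

Changing one point $Z_j$ moves $A$ by at most $k$. For $B$, put $S_h:=\sum_{i\ne j}\sigma_iL_h(Z_i)$ and write out the two values of $\sigma_j$:
\[
B=\E_\sigma\sup_{h,h'}\bigl(S_h+S_{h'}+|L_h(Z_j)-L_{h'}(Z_j)|\bigr).
\]
The absolute value may be inserted because $h$ and $h'$ can be exchanged. Thus $Z_j$ enters only through a term with values in $[0,k]$, and $B$ also moves by at most $k$. Lemma~\ref{lem:bd} gives $A-B\le k\sqrt{2m\log(1/\delta)}$ with probability at least $1-\delta$. Dividing by $m$ and adding $\Delta(h)\le d$ proves~\eqref{eq:main}.

In case (a), integrate $a(x)\le\ell_h^y(x)\le b(x)$ against $P_{Y|x}$. This gives $g_h\in\Fbar$, so $\Delta(h)\le d_{\Fbar}(P_X,P_Q)$. In case (b), Fubini's theorem gives
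\[
\Delta(h)=\int_{\mathbb U}\Bigl(\int_\X\ell(t_u(x),h(x))\,d\nu(x)\Bigr)d\mu(u)\le d_\F(P_X,P_Q).\qedhere
\]
\end{proof}

\begin{remark}
The passive bound quoted in~\cite{MSI} is proved by concentrating the uniform deviation and the Rademacher complexity separately and taking a union bound. Here one concentration step replaces all three, and it improves $4k$ to $k$ and $\log(4/\delta)$ to $\log(1/\delta)$. A single integration replaces the theory of maximal generators.

The probabilistic ideas are not ours. Symmetrization is classical, and concentrating a deviation together with its Rademacher penalty goes back to Koltchinskii~\cite{Kol} and to Bartlett, Boucheron and Lugosi~\cite{BBL}. Pairing $h$ with $h'$ is the device from the usual proof of the contraction lemma~\cite[Lemma~26.9]{SB}. The resulting increment bound is also known from the theory of self-bounding functions~\cite[Section~3.3]{BLM}. Estimating $\Delta(h)$ by placing $g_h$ in a generator is the approach of~\cite{WY}.
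\end{remark}

The proof does not need identically distributed queries. It applies word for word to independent $Z_i\sim P_{Q_i}P_{Y|X}$, with $P_Q:=\frac1m\sum_iP_{Q_i}$. Taking point masses covers any queries fixed before the labels are seen, with $P_Q$ their empirical distribution. For related bounds, see~\cite{ZZY} for several sources and~\cite{Guo} for fixed queries.

\subsection{Locating the Limits of the Printed Bound}\label{sec:limits}

If $P_{Y|x}$ does not depend on $x$, then $t_u(x)=u$ is a noise model, and the condition in (b) is exactly~\eqref{eq:H}. So the Claim holds for every generator in this case. It is also the case covered by~\cite[Lemma~1]{MSI}, which averages members of $\F$ against one fixed measure. The proof in~\cite{MSI} applies that lemma to $g_h$, where the measure $P_{Y|x}$ varies with $x$. The next example shows that this step cannot be justified.

\begin{theorem}[Counterexample]\label{thm:counter}
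The Claim is false for $\F_K$, whatever the constant $c$.
\end{theorem}

\begin{proof}
Fix $\Lambda>0$ and $M:=\max(1,\Lambda)$. Let $\X=\{0,1\}$, $\Y=[-M,M]$ and $\ell(y,v)=|y-v|$, and let $\HH$ consist of the maps $h_w(x)=wx$ with $|w|\le1$. Each $\ell_h^y$ is $1$-Lipschitz and bounded by $k=C=M+1$, so~\eqref{eq:H} holds.

Give $x$ the label $-\Lambda x$. Let $P_X$ be uniform and $P_Q$ the point mass at $0$. Then
\[
d_{\F_K}(P_X,P_Q)=\sup_{f\in\F_K}\tfrac12|f(1)-f(0)|=\tfrac12 .
\]
Every sample point equals $(0,0)$, where all hypotheses have zero loss. Hence $\hat R\equiv0$ and $\Rad_m=0$. For $h_1$, inequality~\eqref{eq:printed} becomes
\[
\frac{1+\Lambda}{2}\le\frac12+c\sqrt{\frac{2\log(4/\delta)}{m}} .
\]
It fails with probability one as soon as $m>8c^2\log(4/\delta)/\Lambda^2$.
\end{proof}

Since $\Lambda$ is arbitrary, multiplying $d_{\F_K}$ by a universal constant does not help. More generally, the condition $\Delta\le d$ of Theorem~\ref{thm:main} is necessary whenever the complexity term vanishes in the limit.

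\begin{lemma}\label{lem:nec}
Suppose that $\Rad_m\to0$ in probability. If, for some fixed $c$ and $\delta$, the conclusion of the Claim holds for all $m$ with a number $d$ in place of $d_\F(P_X,P_Q)$, then $\Delta(h)\le d$ for all $h\in\HH$.
\end{lemma}

\begin{proof}
Fix $h$. By the law of large numbers, the right-hand side of the bound tends in probability to $R_{P_{\hat Z}}(h)+d$. If $\Delta(h)>d$, the probability that the bound holds tends to $0<1-\delta$.
\end{proof}

Thus, among problems with $\Rad_m\to0$, Theorem~\ref{thm:main} covers every one in which~\eqref{eq:printed} is true.

Lemma~\ref{lem:nec} applies in particular to a single hypothesis, for which $\Rad_m=0$. It follows that the counterexample does not rely on unequal supports. With $\HH=\{h_1\}$ and $P_Q(\{1\})=\frac14$, we still have $\Delta(h_1)=\frac{1+\Lambda}4>\frac14=d_{\F_K}(P_X,P_Q)$.

We can also decide the Claim generator by generator. Call $\F$ \emph{countably enveloped} if $a$ and $b$ are the pointwise infimum and supremum of a sequence of nonnegative members of $\F$. This holds for $\F_{\mathrm{TV}}$, and for every generator of continuous functions that has a nonnegative member.

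\begin{theorem}[Valid Generators]\label{thm:sharp}
Let $\F$ be countably enveloped. Then $d_{\Fbar}$ is the smallest symmetric function of $(P_X,P_Q)$ that can replace $d_\F$ in~\eqref{eq:printed} for all learning problems satisfying~\eqref{eq:H}. In particular, the Claim is true for $\F$ if and only if $d_{\Fbar}\le d_\F$, and it then follows from Theorem~\ref{thm:main}(a).
\end{theorem}

The proof, including the two examples, is in Appendix~\ref{app:sharp}.

\subsection{Revisiting the Learning Settings}\label{sec:settings}

The six settings in~\cite[Table~1]{MSI} use either $\F_{\mathrm{TV}}$ or $\F_K$. For the first generator the Claim survives, and its IPM term can be halved.

\begin{theorem}[Total Variation]\label{thm:tv}
If \eqref{eq:H} holds for $\F_{\mathrm{TV}}$, then \eqref{eq:main} holds with $d=\frac12d_{\F_{\mathrm{TV}}}(P_X,P_Q)$.
\end{theorem}

\begin{proof}
Here $a=0$ and $b=1$. For $0\le g\le1$ we have $2g-1\in\F_{\mathrm{TV}}$ and $\int g\,d\nu=\frac12\int(2g-1)\,d\nu$. Apply Theorem~\ref{thm:main}(a).
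\end{proof}

This covers the squared-loss and logistic rows of that table, whose parameter constraints keep the loss at most $1$.

For $\F_K$, some regularity of the labels is needed. The following estimate is of a known type~\cite{SS,SZGW,CX}. Let $W$ denote the IPM generated by all bounded $1$-Lipschitz functions on $\Y$.

\begin{theorem}[Kantorovich Metric]\label{thm:kant}
Let \eqref{eq:H} hold for $\F_K$. Suppose that $y\mapsto\ell_h^y(x)$ is $\beta$-Lipschitz for all $h$ and $x$, and that $W(P_{Y|x},P_{Y|x'})\le\Lambda\|x-x'\|_2$ for all $x,x'$. Then \eqref{eq:main} holds with $d=(1+\beta\Lambda)\,d_{\F_K}(P_X,P_Q)$.
\end{theorem}

\begin{proof}
We have $0\le g_h\le C$ and
\begin{align*}
|g_h(x)-g_h(x')|
&\le\int|\ell_h^y(x)-\ell_h^y(x')|\,dP_{Y|x}(y)
+\Bigl|\int\ell_h^y(x')\,d(P_{Y|x}-P_{Y|x'})(y)\Bigr|\\
&\le(1+\beta\Lambda)\|x-x'\|_2 .
\end{align*}
Hence $g_h/(1+\beta\Lambda)\in\F_K$, which gives $\Delta(h)\le d$.
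\end{proof}

The example in Theorem~\ref{thm:counter} has $\beta=1$ and attains the factor $1+\beta\Lambda$. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Generator & Assumption besides \eqref{eq:H} & Term $d$ & Theorem\\
\midrule
any $\F$ & none & $d_{\Fbar}$ & \ref{thm:main}(a)\\
any $\F$ & labels independent of inputs & $d_\F$ & \ref{thm:main}(b)\\
$\F_{\mathrm{TV}}$ & none & $\frac12d_{\F_{\mathrm{TV}}}$ & \ref{thm:tv}\\
$\F_K$ & Lipschitz loss and label law & $(1+\beta\Lambda)d_{\F_K}$ & \ref{thm:kant}\\
\bottomrule
\end{tabular}
\caption{Admissible values of $d$ in~\eqref{eq:main}. All metrics are evaluated at $(P_X,P_Q)$.}
\label{tab:summary}
\end{table}

\section{Conclusion and Outlook}

The ERM principle of~\cite{MSI} is false as printed. Its corrected forms follow from one symmetrization, one concentration step and one integration. Constraints on the parameters of a model suffice for a bound in total variation, whereas a bound in the Kantorovich metric must also reflect how fast the labels vary.

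Like~\cite{MSI}, we treat independent queries. When a query depends on earlier labels, exchanging $Z_i$ with $Z_i'$ no longer preserves the joint law, and a different argument is required.

\appendix
\section{Optimality of the Envelope}\label{app:sharp}

We first check the two examples of countably enveloped generators. For $\F_{\mathrm{TV}}$, the constants $0$ and $1$ suffice. Now let the members of $\F$ be continuous. For each rational $r$, the set $\{b>r\}$ is the union of the relatively open sets $\{f>r\}$ with $0\le f\in\F$. As $\X$ is second countable, countably many of them have the same union. The functions chosen for all $r$ together have supremum $b$. The argument for $a$ is the same.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:main}(a) shows that $d_{\Fbar}$ is a valid replacement. For minimality, fix $P_X$, $P_Q$ and $\varepsilon>0$. Since we compare symmetric functions, we may exchange the two marginals and assume that
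\[
d_{\Fbar}(P_X,P_Q)=\sup_{g\in\Fbar}\int g\,d\nu .
\]
Let $f_1,f_2,\dots$ be nonnegative members of $\F$ with infimum $a$ and supremum $b$. In particular, $a$ and $b$ are measurable. Take a Hahn decomposition of $\X$ for $\nu$, and let $g^*$ equal $b$ on the positive set and $a$ on the negative set. Then $g^*$ attains the supremum above.

There is a bijection $\iota:\mathbb{R}^n\to\mathbb{R}$ that is Borel in both directions~\cite[Theorem~15.6]{Kec}. Let $h$ be its restriction to $\X$. Let $p(v):=\iota^{-1}(v)$ when this point lies in $\X$, and let $p(v)$ be some fixed element of $\X$ otherwise. Then $p$ is Borel and $p(h(x))=x$. Set $\Y=\mathbb{R}$, $\HH=\{h\}$ and
\[
\ell(y,v):=
\begin{cases}
f_y(p(v)) & \text{if } y\in\{1,2,\dots\},\\
f_1(p(v)) & \text{otherwise.}
\end{cases}
\]
Every $\ell_h^y$ is one of the $f_j$, so~\eqref{eq:H} holds and we may take $k=C$.

Give $x$ the deterministic label $j(x)$, defined as the least $j$ with $|f_j(x)-g^*(x)|<\varepsilon$. This index exists and is measurable in $x$. Then $g_h(x)=f_{j(x)}(x)$, so $|g_h-g^*|<\varepsilon$ and
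\[
\Delta(h)\ge\int g^*\,d\nu-2\varepsilon=d_{\Fbar}(P_X,P_Q)-2\varepsilon .
\]
Here $\Rad_m=0$. By Lemma~\ref{lem:nec}, any valid replacement for $d_\F(P_X,P_Q)$ is at least $\Delta(h)$. Letting $\varepsilon\to0$ proves minimality. The last assertion follows because $d_\F$ is symmetric.
\end{proof}

\end{document}
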